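# Zero-Sideslip Frames: Exact Unicycle Reduction of Underactuated Surface Vessels with Speed-Dependent Sway Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettersen and Krstić (2026) attach to an underactuated vessel a point that moves as a unicycle. They observe that no such point exists if the sway equation contains a product of the surge and sway speeds. We show that the reduction survives when the unicycle is allowed its own heading. For every smooth, port–starboard symmetric sway equation with linear damping and a Coriolis term at leading order, there is near rest exactly one minimum-phase *zero-sideslip frame*: a velocity-dependent shift of position and heading that moves as a unicycle under every input. It comes from the stable manifold of a Hamiltonian saddle. For the standard model with nondiagonal inertia, under one condition on the hull coefficients, the frame extends analytically to all sway speeds, all yaw rates, and all surge speeds at which sway is damped. It extends to every surge speed only if the product term is absent. On the damped domain, static time-invariant feedback parks the six-state vessel, with a class $\mathcal{KL}$ estimate in polar variables, from every state in which the frame's origin differs from its target.

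## 1. Introduction

**Problem.** A vessel without side thrusters slips sideways, while a unicycle does not. Pettersen and Krstić (2026) remove this difference with the *zero-sideslip point*, whose offset from the hull depends on the surge and sway speeds. They use it for parking, and Krstić and Pettersen (2026) use it for underway docking.

The point is constructed for sway damping that is linear and independent of the surge speed. The general linear-damping model in their appendix has an additional term $Y_1uv$, produced by sway–yaw inertial coupling. They remark that when $Y_1\ne0$, no velocity-dependent point always moves along the heading of the hull.

That remark presupposes that the unicycle and the hull have the same heading. We ask whether the vessel contains an exact unicycle when they need not.

The closest earlier reductions are the linear changes of velocity variables in Mazenc et al. (2002), Dong and Guo (2005), and Ma (2011). The last allows nondiagonal matrices, with actuators that exert no sway force. In the present notation all three have $Y_1=0$ and linear damping. Strong lateral friction also produces nonholonomic motion, but in a limit (Eldering, 2016). To our knowledge, no exact unicycle reduction is known for $Y_1\neq0$.

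**Contributions.**

- Existence and uniqueness, near rest, of a minimum-phase zero-sideslip frame for every sway equation satisfying Assumption 1. Smooth nonlinear dependence on all three velocities is allowed.
- Continuation of the frame to the whole region of damped sway, for standard hulls satisfying Assumption 2, and a proof that some restriction on the surge speed is necessary when $Y_1\ne0$.
- Time-invariant parking feedback on that region. For other hulls whose sway equation is affine in the yaw rate, the same feedback applies at small surge and sway speeds.

**Nomenclature.**

| Symbol | Meaning |
|---|---|
| $p,\psi$ | Position and heading of the hull |
| $u,v,r$ | Surge speed, sway speed, yaw rate |
| $a,\psi_a$ | Position and heading of the frame |
| $T,N,\phi$ | Forward, lateral and angular offsets of the frame |
| $u_a,v_a,\omega_a$ | Forward speed, lateral speed and turning rate of the frame |
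| $\rho,\delta,\gamma$ | Polar variables of the frame |

Subscripts that name a variable denote partial derivatives, except on the inputs $\tau_u,\tau_r$. The symbol $O(k)$ denotes terms of order at least $k$.

## 2. Model

Let $\hat x,\hat y$ be the forward and lateral unit vectors of the hull. The six-state model is

$$
\begin{aligned}
&\dot p=u\hat x+v\hat y,\qquad \dot\psi=r,\qquad \dot v=f(u,v,r),\\
&\dot u=h_1(u,v,r)+\tau_u,\qquad \dot r=h_2(u,v,r)+\tau_r ,
\end{aligned}\tag{1}
$$

where $h_1,h_2$ are smooth and vanish at rest. Thus $\dot u$ and $\dot r$ can be assigned freely. The four-state model has $(u,r)$ as inputs.

**Assumption 1.** The function $f$ is $C^\infty$ and satisfies $f(u,-v,-r)=-f(u,v,r)$. In the resulting expansion

$$f=Y_0v+X_0r+Y_1uv+X_1ur+O(3),\tag{2}$$

one has $Y_0<0$ and $X_1<0$.

We call the hull *standard* if (2) has no remainder, that is,

$$f=X(u)r+Y(u)v,\qquad X(u)=X_0+X_1u,\quad Y(u)=Y_0+Y_1u.$$

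This is the model of Pettersen and Krstić (2026, App. B). Put

$$\lambda=-Y_0,\qquad \mu=-X_1,\qquad \kappa=Y_1/Y_0,\qquad m=\mu+\kappa X_0,$$

and let $e_-<0<e_+$ be the roots of

$$e^2-(1-m)e-\mu=0.\tag{3}$$

**Assumption 2.** The hull is standard and satisfies Assumption 1, with $Y_1\neq0$ and $0<m\le1$.

**Remark 1 (Validity of Assumption 2).** As the inertial coupling $m_{23}$ tends to zero, $m$ tends to the ratio $m_{11}/m_{22}$ of surge mass to sway mass. Assumption 2 therefore holds whenever $m_{11}<m_{22}$ and $m_{23}$ is nonzero and sufficiently small.

## 3. Zero-sideslip frame

Let $T,N,\phi$ be smooth functions on an open set of velocities $(u,v,r)$ containing rest, normalized by $N(0)=\phi(0)=0$. They define a *frame*

$$\psi_a=\psi-\phi,\qquad a=p+T\hat x_a+N\hat y_a,$$

where $\hat x_a,\hat y_a$ are the axes at heading $\psi_a$. Differentiation gives $\dot a=u_a\hat x_a+v_a\hat y_a$ and $\dot\psi_a=\omega_a$, with

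$$
\begin{aligned}
\omega_a&=r-\dot\phi,\\
u_a&=u\cos\phi-v\sin\phi+\dot T-N\omega_a,\\
v_a&=u\sin\phi+v\cos\phi+\dot N+T\omega_a .
\end{aligned}\tag{4}
$$

**Definition 1 (Zero-sideslip frame).** A frame has *zero sideslip* if $v_a=0$ for every input. It is *regular* if $T_u(0)\ne0$, so that the surge force acts on $u_a$. Its *zero dynamics* are the motions with $u_a=\omega_a=0$. It is *minimum phase* if it is regular and rest is asymptotically stable for the zero dynamics.

A zero-sideslip frame obeys the unicycle equations $\dot a=u_a\hat x_a$, $\dot\psi_a=\omega_a$. The zero-sideslip point is the case $\phi=0$, $T=X(u)/Y_0$, $N=-v/Y_0$.

For $\zeta=(v,\phi,g,T)\in\mathbb R^4$, define

$$\Phi(u,r;\zeta)=u\sin\phi+v\cos\phi+Tr+g\,f(u,v,r).$$

**Lemma 1.** A frame has zero sideslip if and only if there is a smooth function $g(u,v,r)$ such that

$$dN=g\,dv+T\,d\phi,\qquad \Phi(u,r;v,\phi,g,T)=0.\tag{5}$$

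In that case

$$dg\wedge dv+dT\wedge d\phi=0.\tag{6}$$

*Proof.* By (4), $v_a=u\sin\phi+v\cos\phi+Tr+\dot N-T\dot\phi$. This is independent of $(\dot u,\dot r)$ exactly when $dN-T\,d\phi$ is a multiple $g\,dv$ of $dv$, and it then equals $\Phi$. Equation (6) is $d(dN)=0$. ∎

**Lemma 2.** Let $f=X(u,v)r+D(u,v)$, and let a zero-sideslip frame be independent of $r$. Then $T=-gX$, and the affine map $(\dot u,r)\mapsto(u_a,\omega_a)$ has determinant $-gX_u$.

*Proof.* The coefficient of $r$ in $\Phi=0$ gives $T=-gX$. By (4) and (6), the determinant is

$$T_u(1-X\phi_v)+XT_v\phi_u=T_u+Xg_u=-gX_u.\qquad∎$$

**Remark 2 (Why the reduction must be exact).** For a standard hull with $Y_1\ne0$, however small, the four-state feedback of Pettersen and Krstić (2026, Thm. 1) no longer satisfies its $\mathcal{KL}$ estimate.

To see this, let $(F,G)$ be the body components of the vector from the zero-sideslip point to its target. Under that feedback,

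$$\dot F=-k_1F+rG,\qquad \dot G=\kappa uv-rF.$$

Start with $u=v=\epsilon$, $F=\rho_0\le\epsilon$, and both polar angles zero. For small $\epsilon$, the estimate would give bounded states, $|G|\le F$ and $|r|\le1$. Hence $F\le\rho_0e^t$, while $uv\ge\epsilon^2/4$ on an interval $[0,t_0]$ independent of $\rho_0$. Integrating $\dot G$ gives $|\kappa|\epsilon^2t_0/4\le2\rho_0e^{t_0}$, which fails as $\rho_0\to0$.

## 4. Roadmap of results

| Result | Hull | Conclusion |
|---|---|---|
| Theorem 1 | Assumption 1 | Unique minimum-phase frame near rest |
| Theorem 2 | Assumption 2 | The frame extends to all velocities with $Y(u)<0$ |
| Theorem 3 | Standard, $Y_1\ne0$ | It does not extend to all surge speeds |
| Theorem 4 | Assumption 2, or $f$ affine in $r$ at small $(u,v)$ | Parking by time-invariant feedback |

Equation (6) makes the values of a frame a Lagrangian surface, and the second equation in (5) confines that surface to an energy level. Theorem 1 identifies it as a stable manifold. Theorem 2 shows that it does not fold where the sway is damped.

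## 5. The frame near rest

**Theorem 1 (Existence and uniqueness).** Let Assumption 1 hold, and identify frames that agree near rest.

(a) There is exactly one minimum-phase zero-sideslip frame. It satisfies

$$
T=\frac{X_0}{Y_0}+\frac{\mu}{\lambda e_+}u+O(2),\quad
N=\frac{e_+}{\lambda}v+O(2),\quad
\phi=\frac{\kappa}{1-e_-}v+O(2).\tag{7}
$$

Its zero dynamics have the eigenvalues $-\lambda e_+/\mu$ and $-\lambda/e_+$.

(b) If $f$ is affine in $r$, this frame depends only on $(u,v)$ and has zero sideslip at every yaw rate.

(c) Suppose $m\ne1$. If $X_0=0$, there is no other regular zero-sideslip frame. If $X_0\ne0$, there is exactly one other, and both eigenvalues of its zero dynamics are positive.

*Proof.* **Hamiltonian.** Differentiating $\Phi=0$ in $v$ and $r$ at rest shows that every zero-sideslip frame has there the value

$$\zeta_0=(0,0,g_0,T_0),\qquad g_0=1/\lambda,\quad T_0=X_0/Y_0.$$

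With $\tilde g=g-g_0$ and $\tilde T=T-T_0$,

$$\Phi=-\lambda\tilde gv+u(\phi-\kappa v)+r(\tilde T+X_0\tilde g)-\frac\mu\lambda ur+O(3).$$

So for $\zeta$ near $\zeta_0$, the function $\Phi(\cdot,\cdot\,;\zeta)$ has a unique critical point near the origin, a nondegenerate saddle at

$$u^c=\frac\lambda\mu(\tilde T+X_0\tilde g)+O(2),\qquad r^c=\frac\lambda\mu(\phi-\kappa v)+O(2).$$

Let $H(\zeta)$ be the critical value. The Morse lemma with parameters gives smooth functions $\Phi_1,\Phi_2$ of $(u,r;\zeta)$ with

$$\Phi=H-\frac\mu\lambda\Phi_1\Phi_2,\quad \Phi_1=u-u^c+O(2),\quad \Phi_2=r-r^c+O(2).\tag{8}$$

Consider the Hamiltonian system

$$\dot v=H_g,\qquad\dot\phi=H_T,\qquad\dot g=-H_v,\qquad\dot T=-H_\phi .\tag{9}$$

The derivatives of $H$ equal the corresponding derivatives of $\Phi$ at $(u^c,r^c)$.

**Linearization.** One has

$$H=\frac\lambda\mu\,(\tilde g,\tilde T)\,B\begin{pmatrix}v\\ \phi\end{pmatrix}+O(3),\qquad B=\begin{pmatrix}-m&X_0\\-\kappa&1\end{pmatrix}.$$

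The eigenvalues of $B$ are $e_\pm$. Thus $\zeta_0$ is a hyperbolic equilibrium of (9), with eigenvalues $\pm\lambda e_+/\mu$ and $\pm\lambda e_-/\mu$.

The $e_-$-eigenvector of $B$ is $(1,c)$ with $c=\kappa/(1-e_-)$. The $e_+$-eigenvector has the form $(1,c)$, with another $c$, exactly when $X_0\neq0$. The stable plane, and the unstable plane when $X_0\ne0$, are therefore of the form

$$\phi=cv,\qquad \tilde g=-c\tilde T,\qquad\text{with}\quad 1-X_0c=e.\tag{10}$$

Here $e=e_+$ for the stable plane and $e=e_-$ for the unstable plane, by the first row of $B$ and (3). When $X_0=0$, the unstable plane lies in $\{v=0\}$.

**Existence.** Let $\Lambda$ be the local stable manifold, or the local unstable manifold if $X_0\neq0$. It is smooth, and by (10) it is a graph $\zeta(v,T)$.

The flow conserves $H$ and the two-form in (6), and it contracts $\Lambda$ in one time direction. Hence both vanish on $\Lambda$. In particular, there is a function $N$ on $\Lambda$ with $N(\zeta_0)=0$ and $dN=g\,dv+T\,d\phi$.

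By (10), $u^c=(\lambda e/\mu)\tilde T+O(2)$ on $\Lambda$. The implicit function theorem therefore solves

$$\Phi_1\big(u,r;\zeta(v,T)\big)=0\tag{11}$$

for $T(u,v,r)$, with $T_u(0)=\mu/(\lambda e)\neq0$. By (8), the resulting frame satisfies (5). For the stable manifold, (10) gives (7), because $g_0+T_0c=e_+/\lambda$.

**Structure of a regular frame.** Now take any regular zero-sideslip frame, and use $(v,T,r)$ as velocity coordinates. Equation (6) becomes

$$g_r=\phi_r=0,\qquad g_T=-\phi_v.$$

So the values of the frame form a Lagrangian graph $\Lambda=\{\zeta(v,T)\}$. Write $u=\mathsf u(v,T,r)$, where $\mathsf u_T\ne0$. Differentiating $\Phi=0$ in $r$ and in $T$ gives

$$\Phi_u\mathsf u_r+\Phi_r=0,\qquad \Phi_u\mathsf u_T+r-\phi_vf+\phi_T(u\cos\phi-v\sin\phi)=0.\tag{12}$$

The function $\Phi_u=\sin\phi+gf_u$ vanishes at rest, where its derivative in the coordinate $r$ is $g_0X_1\ne0$. Thus $\Phi_u=0$ for a unique nearby $r=r(v,T)$.

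By the first equation in (12), that velocity is the critical point of $\Phi(\cdot,\cdot\,;\zeta(v,T))$. The critical value is zero, so $H=0$ on $\Lambda$. A Lagrangian surface in a level set of $H$ is invariant under (9).

By (4), the conditions $u_a=\omega_a=0$ read

$$\dot T=-(u\cos\phi-v\sin\phi),\qquad r-\phi_vf-\phi_T\dot T=0.$$

By the second equation in (12), they are equivalent to $\dot T=-\Phi_\phi$ and $\Phi_u=0$. They give $\dot T=-H_\phi$ and $\dot v=f=H_g$. Hence *the zero dynamics are the flow (9) on $\Lambda$*.

**Uniqueness.** The surface $\Lambda$ determines the frame. Indeed, $\Phi_1\Phi_2=0$ along the frame by (8). The derivative of $\Phi_2$ in the coordinate $r$ is $1$ at rest, so $\Phi_2\ne0$ on a dense set. Thus (11) holds. It determines $T$, and then $\Lambda$ and (5) determine $\phi$ and $N$.

The frame is minimum phase exactly when $\Lambda$ is the stable manifold. Since $e_-/\mu=-1/e_+$, this proves (a).

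If $m\ne1$, the four eigenvalues of (9) are distinct, and there are four invariant Lagrangian planes. They are the stable plane, the unstable plane, $\{v=\phi=0\}$ and $\{\tilde g=\tilde T=0\}$. The last two are not graphs over $(v,T)$. An invariant surface tangent to the stable or unstable plane is the corresponding local manifold. This proves (c).

**Affine case.** If $f$ is affine in $r$, then $\Phi_r$ is independent of $r$ and vanishes at $u=u^c(\zeta)$. Hence $\Phi(u^c(\zeta),r;\zeta)=H(\zeta)$ for every $r$. Solving $u=u^c(\zeta(v,T))$ for $T$ on the stable manifold gives a regular frame that is independent of $r$ and valid for all $r$. By uniqueness it is the frame in (a). ∎

**Remark 3 (Meaning of the frame).** The zero dynamics bring the vessel to rest while the frame stands still. The frame therefore marks where one particular stopping maneuver ends, and $\psi_a$ is the final heading. Equations (9) are Pontryagin's equations without a cost, so this maneuver is an abnormal extremal. If $Y_1\neq0$, then (7) shows that $\phi\not\equiv0$, which is why a point alone is not enough.

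## 6. The frame at all damped speeds

For a standard hull, let

$$\mathcal D=\{(u,v):Y(u)<0\}=\{(u,v):1+\kappa u>0\}.$$

**Theorem 2 (Continuation to the damped region).** Let Assumption 2 hold. The minimum-phase frame extends to a real-analytic zero-sideslip frame on $\mathcal D\times\mathbb R$, independent of $r$. There is an analytic function $b:\mathcal D\to(0,1)$ such that

$$\phi=\arctan(b\kappa v),\qquad g=\frac{(1+b\kappa u)\cos\phi}{\lambda(1+\kappa u)},\qquad T=-gX(u).\tag{13}$$

The map $(\dot u,r)\mapsto(u_a,\omega_a)$ is invertible throughout $\mathcal D$. Along the zero dynamics, the function

$$E=\kappa u-\ln(1+\kappa u)+\frac{\kappa^2v^2}{2\mu}\tag{14}$$

satisfies $\dot E<0$ on $\mathcal D\setminus\{0\}$.

*Proof.* **Scaling.** Replace $t,p,u,v,r$ by $\lambda t,\kappa\lambda p,\kappa u,\kappa v,r/\lambda$, and replace $T,N,g$ by $\kappa\lambda T,\kappa\lambda N,\lambda g$. Then $\lambda=\kappa=1$, and

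$$U=1+u,\qquad X=m-\mu U,\qquad Y=-U.$$

For $g>0$, the critical point of $\Phi$ is given by $T=-gX(u)$ and $\mu gr=\sin\phi-gv$. Consequently $H=u\sin\phi+v\cos\phi-gUv$, and (9) becomes

$$\dot v=Xr-Uv,\quad\dot\phi=r,\quad \dot g=gU-\cos\phi,\quad\dot T=v\sin\phi-u\cos\phi.\tag{15}$$

**A polynomial system.** Formula (13) maps $\mathcal R=\{(u,v,b):U>0,\ 0<b<1\}$ into $\{H=0\}$. Reverse and rescale time by $dt=-\mu(1+ub)\,ds$, and write a prime for $d/ds$. Substitution shows that (13) carries solutions of

$$
\begin{aligned}
u'&=U\,[\,u(1-Xb)-bv^2\,],\\
v'&=vQ,\qquad\qquad Q=m(1-b)+\mu U^2b,\\
b'&=(1+b^2v^2)(1-b)-bQ
\end{aligned}\tag{16}
$$

to solutions of (15), with $\phi'=v(1-b)$.

The region $\mathcal R$ is forward invariant: the plane $U=0$ is invariant, $b'=1$ at $b=0$, and $b'=-\mu U^2$ at $b=1$. In $\mathcal R$,

$$Q>0,\qquad 1-Xb=1-mb+\mu Ub>1-m\ge0.\tag{17}$$

The point $P=(0,0,b_0)$, where $b_0=1/(1-e_-)$, is an equilibrium. Its Jacobian is triangular, with eigenvalues $e_+$, $-e_-$ and $e_--e_+$. Its local unstable manifold is therefore an analytic graph $b(u,v)$, even in $v$. The first-order terms of the invariance equation give

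$$b_u(0,0)=-\frac{2\mu b_0^2}{2e_+-e_-}<0.\tag{18}$$

Under (13), this graph maps onto the local stable manifold of (9).

Let $\mathcal M\subset\mathcal R$ be the full unstable manifold of $P$. It is a connected analytic immersed surface. We show that the projection $\pi:\mathcal M\to\mathcal D$ is a diffeomorphism.

**The projection is proper.** Along (16),

$$E'=u^2(1-Xb)+v^2\Big[b(1+u+u^2)+\frac m\mu(1-b)\Big].\tag{19}$$

This is positive on $(\mathcal D\setminus\{0\})\times[0,1]$, and the sublevel sets of $E$ are compact in $\mathcal D$.

Choose $c_0>0$ so that the local graph covers $\{E\le c_0\}$, and let $c_1>c_0$. Every orbit leaving this piece of the graph reaches $E=c_1$ transversally and in bounded time. So $\pi^{-1}\{E\le c_1\}$ is the union of a closed disk and a continuous image of a closed annulus. It is compact.

**No fold on $v=0$.** Since $u'$ and $b'$ are even in $v$, the linearized flow along $v=0$ preserves the direction $\partial_v$. This direction is thus tangent to $\mathcal M$ at all of its points with $v=0$. At such points other than $P$, one has $u\neq0$ by (19), and then $u'\ne0$ by (17). Hence $d\pi$ is invertible there.

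By symmetry it remains to treat $v>0$.

**An invariant inequality.** Let $I=U^2b/(1-b)$. Then $Q=(1-b)(m+\mu I)$ and

$$(\ln I)'=2u(1-Xb)-bv^2+\frac1b-m-\mu I.\tag{20}$$

At $P$, (3) gives $\mu I=e_+>1-m$. We claim that

$$\mu I>(1-m)u\qquad\text{on }\mathcal M\cap\{v>0\}.\tag{21}$$

This is immediate for $u\le0$. Since $u'<0$ where $u=0$ and $v>0$, an orbit that has $u>0$ has had $u>0$ throughout its past. On that past the stronger inequality $\mu I>(1-m)U$ holds. It holds near $P$, and at a first point of equality, (17) and (20) would give

$$
\begin{aligned}
\Big(\ln\frac IU\Big)'&=u(1-Xb)+\frac1b-m-\mu I\\
&>(1-m)u+(1-m)-(1-m)U=0,
\end{aligned}
$$

which is impossible.

**No fold on $v>0$.** Use the coordinates $(v,\phi,I)$, in which

$$U=\sqrt{I(v\cot\phi-1)}.$$

Thus $U$ decreases with $\phi$ and increases with $I$. Since $v'>0$, we can take $v$ as the independent variable:

$$\frac{d\phi}{dv}=\frac1{m+\mu I},\qquad \frac{d\ln I}{dv}=\frac{K(U,I,v)}{v(m+\mu I)}.\tag{22}$$

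Here $K$ is (20) divided by $1-b$. Substituting $b=I/(I+U^2)$ gives

$$K=\frac{U^2}I+2U+\mu I-m+\frac{2(1-m-\mu)I}{U}-\frac{(1-m+v^2+\mu I)I}{U^2}.$$

By (21),

$$K_U=\frac{2U}I+2+\frac{2I}{U^3}\big[\mu I-(1-m)u+\mu U+v^2\big]>0$$

on $\mathcal M\cap\{v>0\}$.

Let $\xi_1$ and $\xi_2$ be the variations of $-\phi$ and $\ln I$ at fixed $v$. The variational equation of (22) is

$$\frac{d\xi_1}{dv}=\frac{\mu I}{(m+\mu I)^2}\,\xi_2,\qquad
\frac{d\xi_2}{dv}=\frac{K_U\,|U_\phi|}{v(m+\mu I)}\,\xi_1+\alpha(v)\,\xi_2,$$

for some continuous function $\alpha$. Both off-diagonal coefficients are positive, so positive solutions remain positive.

Near $P$, take the tangent vector to $\mathcal M$ that projects to $\partial_u$. By (18), it has $\xi_1>0$ when $v>0$. It also has $\xi_2>0$, because at $P$

$$\xi_2=2+\frac{b_u}{b_0(1-b_0)}=2-\frac{2e_+}{2e_+-e_-}>0.$$

Every orbit in $\mathcal M\cap\{v>0\}$ starts in this neighborhood. So at every such point, the tangent line on which $v$ is constant is spanned by a vector with $\xi_1,\xi_2>0$. Along this vector $U$ strictly increases. Together with $v'>0$, this makes $d\pi$ invertible.

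**Conclusion.** A proper local diffeomorphism from a connected surface to a half-plane is a covering, and hence a diffeomorphism. Thus $\mathcal M$ is the graph of an analytic function $b$ over $\mathcal D$.

Define $\phi,g,T$ by (13). Then $\Phi=H+(T+gX)r=0$. Equation (6) holds near rest and, by analyticity, throughout $\mathcal D$. Since $\mathcal D$ is convex, a function $N$ satisfying (5) exists.

By Lemma 2, the input map has determinant $\mu g>0$. By (4), the solutions of (15) on the graph have $u_a=\omega_a=0$, so they are the zero dynamics. Finally, (19) and the reversal of time give $\dot E<0$. ∎

**Theorem 3 (A speed restriction is necessary).** Let the hull be standard and satisfy Assumption 1. A minimum-phase zero-sideslip frame defined at all velocities $(u,0,0)$, $u\in\mathbb R$, exists if and only if $Y_1=0$.

*Proof.* If $Y_1=0$, the zero-sideslip point is such a frame. Suppose that $Y_1\neq0$ and such a frame exists. By (7), $T_u(0)>0$.

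On the axis $v=r=0$, (5) gives $u\sin\phi=0$, so $\phi=0$ there. Differentiating $\Phi=0$ in $r$ and $v$, and using (6), gives on the axis

$$u\phi_r+T+gX=0,\quad u\phi_v+1+gY=0,\quad T_u\phi_r=0,\quad g_u+T_u\phi_v=0.$$

Let $J$ be the maximal interval around $0$ on which $T_u>0$. On $J$ we have $T=-gX$, and therefore

$$ug_u=T_u(1+gY),\qquad T_u\,[u+X(1+gY)]=\mu gu.\tag{23}$$

The first equation shows that $g$ increases with $|u|$ whenever $g$ is near zero. Since $g(0)>0$, it follows that $g>0$ on the closure of $J$. By the second equation, $T_u$ cannot vanish at a finite endpoint. Thus $J=\mathbb R$, and

$$1+\frac{X}{u}(1+gY)>0\qquad\text{for all }u\ne0.$$

Let $|u|\to\infty$ in the direction in which $Y\to+\infty$. By (23), $g$ eventually increases with $|u|$, so $1+gY\to\infty$. Since $X/u\to-\mu$, the last inequality fails. ∎

## 7. Feedback for the four-state and six-state models

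Put $\eta=(u,v)$. We treat two cases together.

- **Case A.** Assumption 2 holds, and $\mathcal D$ and $E$ are those of Theorem 2.
- **Case B.** Assumption 1 holds and $f$ is affine in $r$. Take a quadratic Lyapunov function $\eta^\top S\eta$ for the linearized zero dynamics, scaled so that $\mathcal D=\{\eta^\top S\eta<1\}$ is sufficiently small. Let $E=-\ln(1-\eta^\top S\eta)$.

In both cases, Lemma 2 gives smooth functions $Z_i(\eta)$ and $R_i(\eta)$ on $\mathcal D$ such that

$$\dot\eta=Z_0+Z_1u_a+Z_2\omega_a,\qquad r=R_0+R_1u_a+R_2\omega_a.\tag{24}$$

One has $(R_1,R_2)\ne0$ everywhere and $R_2(0)=1/e_+$. The function $E$ is positive definite and proper on $\mathcal D$, and $W=-\nabla E\cdot Z_0$ is positive definite.

Let $a_d$ be the position of the frame when the vessel rests at the desired pose $(p_d,\psi_d)$. Let $\rho=|a_d-a|$. Let $\delta$ and $\gamma$ be the angles from $\psi_d$ and from $\psi_a$ to $a_d-a$, continued along solutions as real numbers. For $\rho>0$,

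$$\dot\rho=-u_a\cos\gamma,\qquad\dot\delta=\frac{u_a}\rho\sin\gamma,\qquad\dot\gamma=\dot\delta-\omega_a.$$

We use the GloBa law of Todorovski et al. (2025, Thm. 7). With $z=\gamma+\frac12\arctan(2k_2\delta)$, it is

$$
\begin{aligned}
u^\star&=k_1\rho\cos\gamma,\\
\omega^\star&=\frac{k_1}2\Big(1+\frac{k_2}{1+4k_2^2\delta^2}\Big)\sin2\gamma+k_4z+k_3\frac{\sin z}z\cos(z-2\gamma)\,\delta .
\end{aligned}
$$

Under this law, $V_1=\delta^2+(k_1/k_3)z^2$ satisfies

$$\dot V_1=-\frac{2k_1k_2\delta^2}{\sqrt{1+4k_2^2\delta^2}}-\frac{2k_1k_4}{k_3}z^2,$$

and the unicycle's polar variables converge to zero from every initial value.

To keep $\eta$ in $\mathcal D$, we slow the unicycle by a factor $\sigma\in(0,1]$:

$$\sigma=\frac{\ell}{\sqrt{\ell^2+\big(\nabla E\cdot(Z_1u^\star+Z_2\omega^\star)\big)^2}},\qquad \ell=\frac W2+\max\{0,1-E\}^3>0.$$

Choose smooth functions $n_1,n_2$ on $\mathcal D$ with $R_1n_1+R_2n_2=1$ and $n_1=0$ near $\eta=0$. They exist by a partition of unity. Define

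$$
\begin{aligned}
r^\star&=R_0+\sigma(R_1u^\star+R_2\omega^\star),& \varsigma&=r-r^\star,\\
L&=\nabla E\cdot(Z_1n_1+Z_2n_2),& \varepsilon&=\varsigma\sqrt{1+n_1^2/\rho^2}.
\end{aligned}
$$

The six-state feedback is specified by

$$(u_a,\omega_a)=\sigma(u^\star,\omega^\star)+\varsigma\,(n_1,n_2),\qquad \dot\varepsilon=-(k_5+L^2)\,\varepsilon.\tag{25}$$

The first equation is consistent with the actual yaw rate in (24). It therefore prescribes $\dot u$, and hence $\tau_u$. The second then prescribes $\tau_r$, since $\partial\varepsilon/\partial r\ge1$. This feedback is static, time-invariant and $C^1$ for $\rho>0$.

The four-state feedback is the case $\varsigma\equiv0$, with $r=r^\star$ and with $u$ as controller state.

**Theorem 4 (Parking).** Consider Case A or Case B, and let $k_1,\dots,k_5>0$. For every initial state with $\eta(0)\in\mathcal D$ and $\rho(0)>0$, the solution of (1) under (25) is unique, exists for all $t\ge0$, and satisfies $\eta(t)\in\mathcal D$ and $\rho(t)>0$. There is a class $\mathcal{KL}$ function $\beta$, independent of the initial state, such that

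$$\Upsilon(t)\le\beta(\Upsilon(0),t),\qquad \Upsilon=\rho+|\delta|+|\gamma|+\sqrt{E}+|\varepsilon|.\tag{26}$$

The pose converges to $(p_d,\psi_d)$, and the velocities and inputs converge to zero. The same holds for the four-state model, with $\varepsilon=0$.

*Proof.* **Bounds.** By (25), $|\varepsilon(t)|\le|\varepsilon(0)|e^{-k_5t}$ and $\frac d{dt}|\varepsilon|\le-2\sqrt{k_5}\,|L\varepsilon|$. The definition of $\sigma$ gives

$$\dot E\le-\frac W2+\max\{0,1-E\}^3+|L\varepsilon|.$$

Hence

$$E(t)\le\max\{E(0),1\}+\frac{|\varepsilon(0)|}{2\sqrt{k_5}}.$$

With $q=n_1\varsigma/\rho$, so that $|q|\le|\varepsilon|$, the polar equations are

$$
\begin{aligned}
\dot\rho&=-\rho\,(\sigma k_1\cos^2\gamma+q\cos\gamma),\\
\dot\delta&=\tfrac12\sigma k_1\sin2\gamma+q\sin\gamma,\\
\dot\gamma&=\dot\delta-\sigma\omega^\star-n_2\varsigma .
\end{aligned}
$$

It follows that

$$\rho(0)e^{-k_1t-|\varepsilon(0)|/k_5}\le\rho(t)\le\rho(0)e^{|\varepsilon(0)|/k_5}.$$

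The function $\sqrt{V_1}$ is globally Lipschitz and is nonincreasing when $\varepsilon=0$. Since $n_2$ is bounded on sublevel sets of $E$, the total growth of $\sqrt{V_1}$ is bounded by a multiple of $\int|\varepsilon|\,dt$.

Thus $x=(\rho,\delta,\gamma,\eta)$ stays in a compact subset of $\mathbb R^3\times\mathcal D$ determined by a bound on $\Upsilon(0)$. In particular, the solution exists for all $t\geq0$.

**Four-state loop.** For $\varepsilon=0$, the closed loop $\dot x=F(x)$ is locally Lipschitz on $\mathbb R^3\times\mathcal D$, with $\rho$ allowed to be any real number. Its linearization at the origin is block triangular. The blocks are those of GloBa and of $Z_0$, and both are Hurwitz.

Along each solution, $\sigma$ is bounded away from zero. Therefore $(\rho,\delta,\gamma)$ follows GloBa on a rescaled, unbounded time axis and tends to zero. The limit set is then a compact invariant set of $\dot\eta=Z_0$, and it is the origin because $W$ is positive definite. So the origin is asymptotically stable and attracts all of $\mathbb R^3\times\mathcal D$.

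**Estimate.** Put $\Upsilon_0=|\rho|+|\delta|+|\gamma|+\sqrt E$, which is continuous, positive definite and proper on this region of attraction. The converse theorem of Teel and Praly (2000) gives a smooth $V$ and class $\mathcal K_\infty$ functions $\alpha_1,\alpha_2$ with

$$\alpha_1(\Upsilon_0)\le V\le\alpha_2(\Upsilon_0),\qquad \nabla V\cdot F\le-V.$$

On compact sets, the six-state loop differs from $F$ by at most a multiple of $|\varepsilon|$. By the bounds above, there is a nondecreasing function $C$ such that

$$\dot V\le-V+C(\Upsilon(0))\,|\varepsilon(0)|\,e^{-k_5t}.$$

Integration yields (26).

The offsets of the frame tend to their values at rest, so the pose of the hull converges to the desired one. Near the origin $n_1=0$, and the feedback is continuous up to $\rho=0$ and vanishes at the origin. Hence the inputs tend to zero. ∎

## 8. Example: Cybership I with inertial coupling

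Pettersen and Krstić (2026) simulate a hull outside their assumptions, with

$$m_{11}=19,\quad m_{22}=35.2,\quad m_{33}=4.2,\quad m_{23}=1,\quad d_{22}=10,\quad d_{33}=1,\quad d_{23}=d_{32}=0$$

in SI units. Their coefficient formulas give

$$X_0=0.0068,\qquad X_1=-0.537,\qquad Y_0=-0.286,\qquad Y_1=0.110.$$

Thus $\kappa=-0.386$ and $m=0.534$, so Assumption 2 holds. Theorems 2 and 4 cover every surge speed below $2.59$ m/s, with arbitrary sway speed and yaw rate.

Near rest, $\phi\approx-0.251v$. Throughout $\mathcal D$, (13) gives $|\tan\phi|\le0.386|v|$. The eigenvalues of the zero dynamics are about $-0.534$ and $-0.286$ per second. These values are computed from the formulas; we report no simulations.

## 9. Scope and prior results

**Remark 4 (Limits).** Theorem 1 is local in the velocities, and Theorem 4 requires $f$ to be affine in $r$. We do not claim that $\mathcal D$ is the largest domain of the frame. The sway model must be known. Estimate (26) is in polar variables and does not assert Cartesian Lyapunov stability. Away from $\eta=0$, it may weight the yaw-rate error by $1/\rho$.

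**Remark 5 (Modulus damping).** Terms such as $|v|v$ are not smooth and fall outside Assumption 1. One such case has a closed form. For $f=X(u)r-\lambda v-d|v|v$ with $d>0$, the locally Lipschitz functions

$$\phi=0,\qquad g=\frac1{\lambda+d|v|},\qquad T=-gX(u),\qquad N=\int_0^v\frac{dw}{\lambda+d|w|}$$

satisfy (5) at all speeds.

**Remark 6 (Sources of the methods).** The zero-sideslip point and the transfer of polar unicycle laws to the vessel are due to Pettersen and Krstić (2026). Solving a Hamilton–Jacobi equation through a stable manifold is classical (Lukes, 1969; van der Schaft, 1991). Range-normalized errors are used by Todorovski et al. (2026).

Klotz and Vassiliou (2026) obtain a different exact description, flatness after dynamic extension, for diagonal inertia and linear damping. Their parametrization is singular at rest, whereas the frame here is static and regular there.

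## 10. Conclusions

The exact unicycle inside an underactuated vessel does not depend on the sway damping being linear or independent of speed. Under Assumption 1 it exists near rest once its heading may differ from that of the hull, and the minimum-phase requirement makes it unique. For standard hulls satisfying Assumption 2, it exists wherever the sway is damped and supports time-invariant parking on that whole region. Among standard hulls, those that have the zero-sideslip point are exactly those whose minimum-phase frame exists at every speed.
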